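\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bR}{\mathbf{R}}
\newcommand{\SG}{\mathbf{SG}}
\newcommand{\VSG}{\mathbf{VSG}}
\newcommand{\PSG}{\mathbf{PSG}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\Box$}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A verifiable condition of $\ell_1$-recovery with sign restrictions\\ that reaches half the number of observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
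\maketitle

\begin{abstract}
Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski gave a verifiable condition under which an $m\times n$ matrix allows for stable $\ell_1$-recovery of $s$-sparse signals with sign restrictions. Unless the matrix is nearly square, their condition requires $s=O(\sqrt m)$. We derive the same conclusion from a weaker condition, a semidefinite system of polynomial size defined for every matrix. When $q$ entries are free in sign, our condition holds for explicit sparse matrices with $2s+\min\{q,O(s\ln^2(2+q/s))\}+\e n$ rows, and the certified error constants depend on $\e$ only. For nonnegative signals and every fixed ratio $m/n$, it thus certifies $s=(\frac12-o(1))m$, which is asymptotically the most that any matrix allows. We also determine the sharp constant in the limit of performance of the original condition.
\end{abstract}

\section{Introduction}

Let a signal $w\in\bR^n$ be observed through $y=Aw+e$, where $A$ is a given $m\times n$ matrix and $\|e\|\le\delta$ in some norm on $\bR^m$. We know that $w$ is nearly sparse and that $w_i\ge0$ for $i$ in a set $P_+$. (Restrictions $w_i\le 0$ reduce to these by changing signs of columns.) The other indices form a set $P_n$ of cardinality $q$. The $\ell_1$-recovery is
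\begin{equation}\label{l1}
\widehat w\in\mathop{\rm Argmin}_z\{\|z\|_1:\ \|Az-y\|\le\delta,\ z_i\ge0\ \forall i\in P_+\}.
\end{equation}
As in \cite{JKN}, $A$ is called \emph{$s$-semigood} if, for $\delta=0$, every signal which obeys the sign restrictions and has at most $s$ nonzero entries is the only solution of (\ref{l1}). We study the following question:
\begin{quote}\em
For how large $s$ can an efficiently verifiable condition, applicable to an arbitrary matrix, guarantee $s$-semigoodness together with error bounds which do not deteriorate with the dimension?
\end{quote}

Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN}, extending \cite{JN}, proposed such a condition, $\VSG$, based on Linear Programming. They also proved that it forces $s\le2\sqrt{2m}+1$ when $n>2(2\sqrt{2m}+1)^2$. Semidefinite conditions appear in \cite{dAEG} and \cite[Section 6]{JKN}. The published guarantees that we know for these relaxations do not exceed the order $\sqrt m$ when $n\ge2m$. Exact verification is NP-hard \cite{TP}, and there is evidence that restricted isometry of subgaussian matrices cannot be certified efficiently much beyond $\sqrt m$ \cite{WBP}.

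Larger levels are known for particular matrices, by arguments specific to each construction. Explicit restricted isometries reach $s=m^{2/3-o(1)}$ \cite{KM}. Matrices built from expanders allow $s$ proportional to $n$ \cite{BGIKS,BN,KDXH}; with spectral expanders, $O(\sqrt{sn}\ln(n/s))$ rows suffice \cite{BN}. For nonnegative signals, Gaussian matrices allow only $s=O(m/\ln(n/m))$ \cite{DT09}, whereas Vandermonde and trigonometric matrices allow $s=\lfloor (m-1)/2\rfloor$ \cite{DT05,ZJ}. The latter matrices are badly conditioned. For example, when $n\ge 2m$ the trigonometric matrix shrinks the vector of $2s$ alternating binomial coefficients by a factor exponential in $s$.

Our results are as follows.
\begin{enumerate}
\item In Section \ref{sec:cond} we introduce a verifiable condition $\PSG$. It follows from $\VSG$ and has the same consequences, with the same constants.
\item In Section \ref{sec:main} we show that $\PSG$ holds, with constants depending only on $\e$, for explicit matrices with $2s+\min\{q,O(s\ln^2(2+q/s))\}+\e n$ rows and for all matrices near them. This is the main result.
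\item In Section \ref{sec:lim} we show that the term $2s$ is exact, and that the second term is optimal within a factor $3$ for $q\le3s$ and within one logarithm in general. We also replace the bound $2\sqrt{2m}+1$ for $\VSG$ by a sharp one, valid for all $n\ge m+2$.
\end{enumerate}
The main result concerns designed matrices with $m$ proportional to $n$, and its constants are far too large for computation. We claim no improvement for Gaussian matrices.

\section{Conditions for $s$-semigoodness}\label{sec:old}

We recall what is needed from \cite{JKN}. Throughout, $0<\xi<1\le\theta$ and $1\le s\le n$. We write $[a]_+=\max[a,0]$, $\|z\|_{s,1}$ for the sum of the $s$ largest magnitudes in $z$, and $\|B\|_{1\to1}$ for the largest $\ell_1$-norm of a column of $B$. The norm conjugate to $\|\cdot\|$ is $\|\cdot\|_*$. Put $\psi_i(t)=\max[-t,\theta t]$ for $i\in P_+$, $\psi_i(t)=|t|$ for $i\in P_n$, and $\Psi(x)=\sum_i\psi_i(x_i)$.

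The condition $\SG_{s,\beta}(\xi,\theta)$ requires that for all $x\in\bR^n$ and all $J$ with $\Card(J)\le s$,
\begin{equation}\label{SG}
\sum_{i\in J\cap P_+}x_i+\sum_{i\in J\cap P_n}|x_i|-\xi\sum_{i\notin J}\psi_i(x_i)\le\beta\|Ax\|.
\end{equation}
By \cite[Proposition 2.1]{JKN}, $A$ is $s$-semigood if and only if this holds for some $\xi,\theta,\beta$. Another equivalent condition is that
\begin{equation}\label{ker}
\sum_{i\in J\cap P_+}x_i+\sum_{i\in J\cap P_n}|x_i|<\sum_{i\notin J}|x_i|
\end{equation}
whenever $\Card(J)\le s$, $0\ne x\in\Ker A$, and $x_i\le0$ on $P_+\setminus J$. By \cite[Proposition 3.1]{JKN}, (\ref{SG}) implies
\begin{equation}\label{err}
\|\widehat w-w\|_1\le\frac{2(1+\xi\theta)}{1-\xi}\|w-w^s\|_1+\frac{4\beta}{1-\xi}\delta,
\end{equation}
where $w^s$ keeps the $s$ entries of $w$ of largest magnitude.

Let $\kappa_i=1+\theta\xi$ on $P_+$ and $\kappa_i=1+\xi$ on $P_n$. Let $D[z]$ have the entries $\kappa_i[z_i]_+$ on $P_+$ and $\kappa_i|z_i|$ on $P_n$. The verifiable condition of \cite{JKN} can be written as follows.
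\begin{quote}
$\VSG_s(\xi,\theta,\rho,\sigma)$: \sl for some $Y=[y_1,\dots,y_n]\in\bR^{m\times n}$ and $v\in\bR^m$ with $\|y_i\|_*\le\sigma$ and $\|v\|_*\le\rho$, the columns $C_j$ of $I-Y^TA$ satisfy
\begin{equation}\label{VSG}
\|D[\chi C_j]\|_{s,1}\le\xi\psi_j(\chi)+\chi(A^Tv)_j,\qquad 1\le j\le n,\ \chi=\pm1.
\end{equation}
\end{quote}
The result we improve, \cite[Proposition 4.1]{JKN}, states that this implies $\SG_{s,\beta_0}(\xi,\theta)$ with
\[
\beta_0=\rho+\sigma\max_{\Card(J)\le s}\sum_{i\in J}\kappa_i.
\]

\section{A verifiable condition for $s$-semigoodness}\label{sec:cond}

\subsection{Patches and certificates}

By homogeneity, it suffices to check (\ref{SG}) when $\|x\|_1=n$. Let $n\ge2$ and $\ell=\lceil\sqrt{\ln n}\,\rceil$. The points $0$ and $\pm\ell^{-1}(1+1/\ell)^j$, $0\le j\le\lceil2\ell\ln(\ell n)\rceil$, cut a segment containing $[-n,n]$ into closed \emph{cells}. A \emph{label} of an index $i$ is a pair $\omega_i=(u_i,\Delta_i)$, where $\Delta_i$ is a cell and $u_i\in\{0,1\}$ records whether $i\in J$. We denote by $\chi_i=\pm1$ the sign of the interior of $\Delta_i$, and by $\bx_i$ the endpoint of $\Delta_i$ closest to $0$. Thus $u$, $\chi$ and $\bx$ are functions of the labels. All functions below are defined on
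\[
\cD=\{(x,\omega):\ x_i\in\Delta_i,\ 1\le i\le n\}.
\]
On $\cD$ we have $|\bx_i|\le|x_i|$ and $|x_i-\bx_i|\le(1+|x_i|)/\ell$. For fixed labels, $|x_i|$, $[x_i]_+$, $\psi_i(x_i)$ and $|x_i-\bx_i|$ are affine in $x_i$.

The \emph{patches} of $A$ are the $n$ singletons and, for each row of $A$, the set of positions of its $\ell$ largest magnitudes, with ties broken by index. A \emph{patch function} is an arbitrary function of the labels in one patch. Let $\cF$ be the space of sums of patch functions. For $f\in\cF$, let $|f|_{\cF}$ be the minimum of $\sum_I\max|f_I|$ over all representations $f=\sum_If_I$ of this kind.

A \emph{pair term} is a function which depends only on the $(x_i,\omega_i)$ with $i$ in a union of two patches, and is affine in $x$ for fixed $\omega$. Let $\cN$ be the cone of sums of nonnegative pair terms, and set
\[
\cK=\Big\{g_0+\Big(s-\sum_iu_i\Big)g_1+(n-\|x\|_1)f_0+\sum_{k\ge1}f_k^2:\ \ g_0,g_1\in\cN,\ f_k\in\cF\Big\}.
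\]
We write $f\preceq g$ if $g-f\in\cK$. This implies $f\le g$ at the points of $\cD$ with $\|x\|_1=n$ and $\sum_iu_i\le s$. Since $\cK$ is a convex cone, such relations can be added, chained, and multiplied by nonnegative numbers. We shall use the following rules, all immediate from the definitions.
\begin{itemize}
\item[(R1)] If $f\le g$ on $\cD$ and $g-f$ is a pair term, then $f\preceq g$. This covers every valid inequality which involves only the labels in two patches.
\item[(R2)] A positive semidefinite quadratic form evaluated at members of $\cF$ is $\succeq0$.
\item[(R3)] For a nonnegative patch function $f$ and a set $Q$ of indices,
\[
f\sum_{i\in Q}u_i\preceq sf,\qquad f\sum_{i\in Q}|\bx_i|\preceq nf.
\]
Also $n\preceq\|x\|_1\preceq n$ and $\|x-\bx\|_1\preceq2n/\ell$.
\end{itemize}

\subsection{The condition}

Define $c=c(\omega)\in\bR^n$ by $c_i=(1-\xi)u_i$ if $i\in P_+$ and $\chi_i=-1$, and by $c_i=\kappa_i\chi_iu_i$ otherwise. On $\cD$, the left hand side of (\ref{SG}) with $J=\{i:u_i=1\}$ equals $c^Tx-\xi\Psi(x)$.
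\begin{quote}
$\PSG_s(\xi,\theta,\rho,\sigma,\tau)$: \sl for some $Y=[y_1,\dots,y_n]\in\bR^{m\times n}$, $v\in\bR^m$ and $\pi\in\cF^m$ with $\|y_i\|_*\le\sigma$, $\|v\|_*\le\rho$ and $|\pi_k|_{\cF}\le\tau$,
\begin{equation}\label{PSG}
c^Tx-\xi\Psi(x)\preceq(v+Yc+\pi)^TAx.
\end{equation}
\end{quote}

\begin{proposition}\label{prop:cond}
{\rm (i)} Apart from the bounds on $\|y_i\|_*$ and $\|v\|_*$, $\PSG$ is the solvability of an explicit system of linear and semidefinite constraints of size $(m+n)^{O(1)}$.

{\rm (ii)} $\PSG_s(\xi,\theta,\rho,\sigma,\tau)$ implies $\SG_{s,\beta}(\xi,\theta)$ with $\beta=\beta_0+\tau\max_{\|g\|\le1}\|g\|_1$. Hence it implies $s$-semigoodness and {\rm(\ref{err})}.

{\rm (iii)} $\VSG_s(\xi,\theta,\rho,\sigma)$ implies $\PSG_s(\xi,\theta,\rho,\sigma,0)$.
\end{proposition}
The proof is in Appendix \ref{app:cond}. By (i), $\PSG$ is efficiently verifiable in the same sense as the conditions of \cite{JKN}.

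\paragraph{Origin of the condition.} In $\VSG$ the Lagrange multiplier of $Ax$ is an affine function of $c$. In (\ref{PSG}) it may also respond to the approximate values of the entries in a patch. The cone $\cK$ is an instance of the lifting schemes of Sherali and Adams \cite{SA} and Lasserre \cite{Las}. For codes over finite alphabets, Jeronimo, Srivastava and Tulsiani \cite{JST} showed that such schemes capture spectral proofs of minimum distance; this is the closest precedent we know for our use of (R2).

\section{Performance of the condition}\label{sec:main}

\begin{proposition}\label{prop:main}
There is an absolute constant $C$ such that for every $\e\in(0,1)$ there are $K=K(\e)$ and $n_0(\e)$ with the following property. For all $n\ge n_0(\e)$, all $s\le n$ and every set $P_+$, one can build deterministically, in time polynomial in $n$, a rational $m\times n$ matrix $A$ such that:
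\begin{itemize}
\item[\rm(a)] with $q=\Card(P_n)$,
\begin{equation}\label{rows}
m\le2s+\min\{q,\ Cs\ln^2(2+q/s)\}+\e n;
\end{equation}
\item[\rm(b)] each row and column of $A$ has at most $K$ nonzero entries, all of magnitude at most $K$;
\item[\rm(c)] every $A'$ with $\|A'-A\|_{1\to1}\le1/K$ satisfies $\PSG_s(\frac12,K,0,0,K)$.
\end{itemize}
\end{proposition}
The proof is in Appendix \ref{app:main}. With $\|\cdot\|=\|\cdot\|_1$, the error bound certified for these matrices is
\[
\|\widehat w-w\|_1\le(4+2K)\|w-w^s\|_1+8K\delta.
\]
Appending zero rows preserves $\PSG$. Together with the upper bounds of the next section, this gives:

\begin{corollary}
Fix $0<\lambda<1$, and let $n\to\infty$ with $m=\lfloor\lambda n\rfloor$ and $q=o(n)$. The largest $s$ for which some $m\times n$ matrix is $s$-semigood is $(\frac12+o(1))m$, and so is the largest $s$ for which some $m\times n$ matrix satisfies $\PSG_s$. For $\VSG_s$ the largest such $s$ is $O(\sqrt m)$.
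\end{corollary}

\paragraph{The idea of the construction.} A nonzero vector orthogonal to all polynomials of degree less than $r$ changes sign at least $r$ times. This classical fact gives the level $m/2$ for Vandermonde matrices, but it involves all entries at once, and so does not fit our rules.

We use it on short blocks instead, one for each vertex of an expander. Each edge carries an auxiliary vector, which one end sees as it is and the other with alternating signs. The numbers of sign changes at the two ends then have a constant sum. After summation over the graph, the edges account for the equations spent on eliminating the auxiliary vectors, and about $2s$ equations remain. Expansion handles signals which are spread unevenly over the blocks. A second matrix, built from walks on an expander, shows that the mass of $x$ cannot concentrate on few entries.

Local constraints on graphs go back to Tanner \cite{Tan}, and auxiliary edge variables are as in \cite{For}. Their use over the reals follows \cite{GLR,BN}. The count of sign changes imitates the count of zeros behind Goppa's algebraic-geometry codes. Spreading a support over buckets by an extractor is due to Indyk \cite{Ind}, and our estimate for walks is a version of the bound of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}.

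\section{Limits of performance}\label{sec:lim}

We start with bounds which hold regardless of verifiability.

\begin{proposition}\label{prop:low}
Let $A$ be an $m\times n$ matrix.

{\rm(i)} If $n\ge m+2$ and $A$ satisfies $\SG_{s,\beta}(\xi,\theta)$, then $2s\le\frac{\xi+\xi\theta}{1+\xi\theta}(m+2)$.

{\rm(ii)} If $A$ is $s$-semigood and $\Card(P_+)>2s$, then $m\ge2s+\min\{s,\lfloor q/3\rfloor\}-1$.
\end{proposition}
The proof is in Appendix \ref{app:low}. By (i), the factor $2$ in (\ref{rows}) is optimal, and $K(\e)$ must grow as $\e\to0$. By (ii), the term $q$ is needed, within a factor $3$ and an additive constant, when $q\le3s$. For larger $q$, the columns indexed by $P_n$ must allow for recovery without sign restrictions. For $s\ge2$ this takes at least of order $s\ln(q/s)$ rows \cite{LN}, so the second term of (\ref{rows}) exceeds the best possible by at most one logarithmic factor.

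The next statement sharpens \cite[Proposition 5.1]{JKN}.

\begin{proposition}\label{prop:welch}
Let $n\ge m+2$. If an $m\times n$ matrix satisfies $\VSG_s(\xi,\theta,\rho,\sigma)$ for some sign restrictions, then
\[
s\le1+\frac12\sqrt{\frac{(m+1)(n-1)}{n-m-1}}.
\]
\end{proposition}
The proof is in Appendix \ref{app:welch}. Conversely, a matrix of mutual incoherence $\mu$ satisfies $\VSG_s$ whenever $s<\frac12(1+1/\mu)$ \cite[Section 8]{JKN}. Equiangular tight frames have $1/\mu=\sqrt{m(n-1)/(n-m)}$, and there are infinite families of them, both with $n=2m$ and with $n/m\to\infty$ \cite{FMT}. At these sizes the bound is attained up to an additive constant, whatever the sign restrictions are.

\appendix
\section{Proof of Proposition \ref{prop:cond}}\label{app:cond}

\textbf{(i)} An index has $O(\ell\ln(\ell n))$ labels, so a union of two patches has $n^{o(1)}$ labelings. A pair term is given by one affine function per labeling. It is nonnegative if and only if each of these functions is nonnegative at the at most $4^\ell$ vertices of the corresponding box. Sums of squares of members of $\cF$ are given by a positive semidefinite matrix indexed by the labeled patches. The bounds $|\pi_k|_{\cF}\le\tau$ are linear after adding variables.

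It remains to express an identity between functions on $\cD$. Fix a reference label. Consider the products, over distinct indices, of indicators $\one[\omega_i=a_i]$ with $a_i$ other than the reference label, each multiplied by $1$ or by some $x_j$. These functions are linearly independent on $\cD$, because the boxes have nonempty interiors. Only polynomially many of them occur in (\ref{PSG}) and in the definition of $\cK$, and we equate their coefficients.

\textbf{(ii)} Given $J$ and $x$ with $\|x\|_1=n$, let $u$ be the indicator of $J$ and choose cells containing the $x_i$. By (\ref{PSG}), the left hand side of (\ref{SG}) is at most
\[
(\rho+\sigma\|c\|_1)\|Ax\|+\tau\|Ax\|_1\le\beta\|Ax\|.
\]

\textbf{(iii)} Let $Y,v$ satisfy (\ref{VSG}), and put $b_j=\xi\psi_j(\chi_j)+\chi_j(A^Tv)_j$. Then
\[
(v+Yc)^TAx-c^Tx+\xi\Psi(x)=\sum_j|x_j|\,(b_j-\chi_jc^TC_j).
\]
Fix $j$, let $g=D[\chi_jC_j]$, and let $t\ge0$ be the $s$-th largest entry of $g$. Both depend only on $\omega_j$. Since $\|g\|_{s,1}=st+\sum_i[g_i-t]_+$,
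\[
b_j-\chi_jc^TC_j=(b_j-\|g\|_{s,1})+t\Big(s-\sum_iu_i\Big)+\sum_i\big([g_i-t]_++tu_i-\chi_jc_i(C_j)_i\big).
\]
The first bracket is nonnegative by (\ref{VSG}). Each term of the last sum is nonnegative because $\chi_jc_i(C_j)_i\le u_ig_i$, and it depends only on $\omega_i,\omega_j$. After multiplication by $|x_j|$, the expression therefore lies in $\cK$. \qed

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

We use two known facts.
\begin{itemize}
\item[(F1)] For fixed $d\ge3$ and $\eta>0$, and all large $N$ with $Nd$ even, one can build in deterministic polynomial time a $d$-regular graph on $N$ vertices whose nontrivial adjacency eigenvalues have magnitude at most $2\sqrt{d-1}+\eta$ \cite[Theorem 1.3]{Alon}.
\item[(F2)] For $1\le t\le b$ there is an integer matrix $W_0$ with $O(t\ln(eb/t))$ rows such that $\|z\|_{t,1}\le\frac1{64}\|z\|_1+\|W_0z\|_1$ for all $z\in\bR^b$. One can take a multiple of a sign matrix with a small restricted isometry constant \cite[Theorems 6.13 and 9.2]{FR}. We need only sizes independent of $n$, so $W_0$ can be found by search.
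\end{itemize}
The multipliers $Y,v$ of (\ref{PSG}) will be zero, and in this appendix $v$ denotes a vertex.

Call a rational matrix \emph{marked} if some of its rows are indicators of sets, called marked sets, and the support of every row is a singleton or lies in a marked set. In the next two lemmas, the matrices are built in polynomial time. Their entries, and their numbers of nonzero entries per row and column, are bounded in terms of the parameters $a$, or $b$ and $\gamma$, alone. The relations $\preceq$ are claimed for any system of patches which includes the singletons and in which each marked set lies in a patch.

\subsection{The mass of the large entries}

\begin{lemma}\label{lem:walk}
There is an absolute constant $C_0$ with the following property. Let $a\ge1$ be an integer, and let $Q$ be a set of $\nu\ge\nu_0(a)$ indices. There is a marked matrix $B$ with at most $C_0a^22^{-a}\nu$ rows such that
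\[
\sum_{i\in Q}\big[|\bx_i|-M\big]_+\preceq\frac n{16}+\|B\bx\|_1,\qquad M=\frac{2^an}{16\nu}.
\]
\end{lemma}
\textbf{Proof.} For $a\le12$, take the rows of the identity matrix indexed by $Q$. Let now $a>12$, $b=1024^{2a-1}$, $t=2^{12-a}b$ and $N=\lceil\nu/b\rceil$.

\emph{The matrix.} By (F1) there is a $1024$-regular graph on $N$ vertices whose random walk matrix $\mathsf T$ satisfies $\|\mathsf T^i-\mathsf J\|_{2\to2}\le1/16$ for all $i\ge1$. Here all entries of $\mathsf J$ equal $1/N$. The graph has $Nb$ walks $(v_1,\dots,v_{2a})$. Assign the entries with indices in $Q$ to distinct walks, and assign zero to the other walks. The \emph{bucket} $(j,v)$ consists of the $b$ walks with $v_j=v$.

The matrix $B$ applies $W_0$ from (F2) to each bucket. For each $v$, it also marks the set of indices whose walks start within distance $4a$ of $v$. The number of rows is $2aN\cdot O(ta)+N=O(a^22^{-a}\nu)$.

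\emph{Reduction to a sum over walks.} Let $w_j(v)$ be the $\ell_1$-norm of $\bx$ on the bucket $(j,v)$, and let $p_j(v)=\one[w_j(v)>Mt]$. Call the $t$ entries of largest magnitude in a bucket \emph{leading}, with ties broken in a fixed order. Any other entry of the bucket has magnitude at most $w_j(v)/t$. Each entry is either leading in at least $a$ of its $2a$ buckets, or not leading in at least $a$ of them. Hence the entry $z$ of $\bx$ on the walk $(v_1,\dots,v_{2a})$ satisfies
\[
[|z|-M]_+\le\frac{|z|}a\Card\{j:z\text{ is leading in }(j,v_j)\}
+\frac1t\sum_{j_1<\dots<j_a}\sqrt{w_{j_1}(v_{j_1})w_{j_a}(v_{j_a})}\prod_{k=2}^ap_{j_k}(v_{j_k}).
\]
This inequality involves one patch, so (R1) applies. We sum it over all walks. By (F2), (R1) and (R3), the first terms on the right add up to $\preceq n/32+\|B\bx\|_1$.

For fixed $j_1<\dots<j_a$, the second terms add up to $(b/t)\,g^Tf_a$, where
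\[
g=\sqrt{w_{j_a}},\qquad f_1=\sqrt{w_{j_1}},\qquad f_k=\Diag(p_{j_k})\mathsf T^{j_k-j_{k-1}}f_{k-1}.
\]
The $v$-th entry of each of these vectors depends only on buckets at vertices within distance $2a$ of $v$. It is therefore a patch function.

\emph{Contraction.} Write $f=f_{k-1}$, $f'=f_k$ and $i=j_k-j_{k-1}$. Since $p_{j_k}$ takes the values $0$ and $1$,
\[
\|f'\|_2^2=f'^T(\mathsf T^i-\mathsf J)f+\frac1N\sum_{v,v'}f'(v)f(v').
\]
By (R2), the first term is $\preceq\frac14\|f'\|_2^2+\frac1{256}\|f\|_2^2$. Since $f'(v)=0$ unless $w_{j_k}(v)>Mt$,
\[
f'(v)f(v')\le\tfrac14f'(v)^2+\frac{w_{j_k}(v)}{Mt}f(v')^2.
\]
By (R1), (R3) and $n/(MtN)\le1/256$, the second term is also $\preceq\frac14\|f'\|_2^2+\frac1{256}\|f\|_2^2$. Thus $\|f'\|_2^2\preceq\|f\|_2^2/64$.

As $\|f_1\|_2^2\preceq n$ and $\|g\|_2^2\preceq n$, we get
\[
g^Tf_a\preceq\tfrac12\big(8^{1-a}\|g\|_2^2+8^{a-1}\|f_a\|_2^2\big)\preceq8^{1-a}n.
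\]
There are at most $4^a$ choices of $j_1,\dots,j_a$, and together they contribute $\preceq4^a2^{a-12}8^{1-a}n=2^{-9}n$. Since $1/32+2^{-9}<1/16$, the lemma follows. \qed

\subsection{Counting sign changes on an expander}

Put $V=\sum_{i\in P_+}(1-u_i)[x_i]_+$.

\begin{lemma}\label{lem:net}
For every integer $b\ge1$ and every $\gamma>0$ there is $\Lambda_0$ with the following property. For $n$ large enough in terms of $b$, for every $s\le n$ and every $P_+$, there is a marked matrix $B$ with at most $2s+9\lceil n/b\rceil$ rows such that
\[
\Card\{i\in P_+:|\bx_i|>1/48\}\preceq\gamma n+\Lambda_0\,(V+\|B\bx\|_1).
\]
\end{lemma}
\textbf{Proof.} Set
\[
N=\lceil n/b\rceil,\quad L=25b,\quad r=12b+\lceil2s/N\rceil+7\le21b,\quad\Gamma=(3L)^L,\quad t=\frac1{2\Gamma}.
\]
Let $W$ be the matrix with entries $j^i$, where $0\le i<r$ and $1\le j\le L$. Denote its first $12b$ rows by $W'$ and the other rows by $W''$.

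\textbf{1$^0$. One block.} If $\zeta\in\{\pm1\}^L$ has fewer than $r$ sign changes, then
\begin{equation}\label{poly}
\|z\|_1\le\Gamma\Big(\|Wz\|_1+\sum_j[-\zeta_jz_j]_+\Big)\qquad\forall z\in\bR^L.
\end{equation}
Indeed, let $P(y)=\pm\prod_{i:\zeta_i\ne\zeta_{i+1}}(2y-2i-1)$, with the sign chosen so that $\zeta_jP(j)>0$ for all $j$. The degree of $P$ is less than $r$, its coefficients are at most $\Gamma$ in magnitude, and $1\le|P(j)|\le\Gamma/2$. Therefore $|z_j|\le P(j)z_j+\Gamma[-\zeta_jz_j]_+$, and summing over $j$ gives (\ref{poly}).

\textbf{2$^0$. The matrix.} By (F1), take a $6$-regular graph on $N$ vertices with nontrivial eigenvalues at most $5$. Then the quadratic form
\begin{equation}\label{gap}
\sum_{\text{edges }vv'}(f_v-f_{v'})^2-\sum_vf_v^2+\frac1N\Big(\sum_vf_v\Big)^2
\end{equation}
is positive semidefinite. Distribute the entries $x_i$, $i\in P_+$, among $N$ blocks of length $b$, one for each vertex, and fill the vacant places with zeros.

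Orient the edges, and give each edge $e$ an auxiliary vector $h_e=(h'_e,h''_e)\in\bR^{2b}\times\bR^{2b}$. The \emph{segment} of $e$ is
\[
(h'_e,\,th''_e)\ \text{ at its tail},\qquad\mathsf S\,(th'_e,\,h''_e)\ \text{ at its head},\qquad\mathsf S=\Diag(1,-1,\dots,1,-1).
\]
Let $z_v\in\bR^L$ consist of the block of $v$ followed by its six segments. It contains $12b$ auxiliary entries without the factor $t$; we say that $v$ \emph{owns} them. Every entry of $h=(h_e)_e$ occurs once as an owned entry and once with the factor $t$.

The columns of $W'$ at the owned positions form an invertible Vandermonde matrix $W'_v$, with $\|W'_v\|_{1\to1}\le\Gamma$. The entries of $(W'_v)^{-1}W'$ are values at $1,\dots,L$ of Lagrange polynomials with nodes among these points, so their magnitudes are at most $L^{L-1}$. Factoring $W'_v$ out of $W'z_v$ for each $v$, we obtain
\[
(W'z_v)_v=\mathsf U(h-\mathsf Px-t\mathsf Qh),\qquad\|\mathsf U\|_{1\to1},\ \|\mathsf P\|_{1\to1},\ \|\mathsf Q\|_{1\to1}\le\Gamma.
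\]
The rows of $\mathsf P$ owned by $v$ involve only the block of $v$. The rows of $\mathsf Q$ owned by $v$ involve only entries owned by neighbors of $v$.

For an integer $k$ to be chosen in 5$^0$, substitute $h=\sum_{i=0}^{k-1}(t\mathsf Q)^i\mathsf Px$. Then $z_v=z_v(x)$ is a linear function of the blocks within distance $k$ of $v$, and
\begin{equation}\label{res}
(W'z_v(x))_v=Rx,\qquad R=-\mathsf U(t\mathsf Q)^k\mathsf P,\qquad\|R\|_{1\to1}\le2^{-k}\Gamma^2.
\end{equation}
The matrix $B$ consists of the maps $x\mapsto W''z_v(x)$ and, for each $v$, a row which marks the union of the blocks within distance $k+1$ of $v$. It has $N(r-12b+1)\le2s+9N$ rows.

\textbf{3$^0$. An inequality at each vertex.} From now on $h$ and $z_v$ are evaluated at $\bx$. With $i$ running through the block of $v$, put
\[
a_v=\|z_v\|_1,\qquad s_v=\sum_iu_i,\qquad\delta_v=\|Wz_v\|_1+\sum_i(1-u_i)[\bx_i]_+.
\]
Let $\zeta_e\in\{\pm1\}^{4b}$ be the vector of signs of $h_e$, where zero counts as positive. Attach the pattern $\zeta_e$ to the tail of $e$ and the pattern $\mathsf S\zeta_e$ to its head. Each pattern agrees in sign with the corresponding segment. Let $c_{v,e}$ be the number of sign changes of the pattern at $v$. Every pair of adjacent positions is a sign change in exactly one of the two patterns, so
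\begin{equation}\label{cons}
c_{v,e}+c_{v',e}=4b-1\qquad\text{for }e=vv'.
\end{equation}

Fix $T>0$, and put $T'=T/(24\Gamma^2)$, $f_v=\one[a_v>T]$ and $f'_v=\one[a_v>T']$. We claim that
\begin{equation}\label{loc}
f_v(r-6-2s_v)\le\sum_{e=vv'}f_vf'_{v'}c_{v,e}+\frac{2r\Gamma}{T}\delta_v,
\end{equation}
where the sum is over the six edges at $v$. This is clear unless $f_v=1$ and $2s_v+6+\sum_{e=vv'}f'_{v'}c_{v,e}<r$. In that case define $\zeta\in\{\pm1\}^L$ as follows.
\begin{itemize}
\item On the block, $\zeta$ is $+1$ where $u_i=1$ and $\bx_i>0$, and is $-1$ elsewhere.
\item On the segment of an edge $vv'$ with $f'_{v'}=1$, it is the attached pattern.
\item On the other segments it is $+1$.
\end{itemize}
The block contributes at most $2s_v$ sign changes and the junctions at most six, so $\zeta$ has fewer than $r$ of them. The $\ell_1$-norms of the two segments of an edge differ by a factor at most $1/t$. Hence each segment of the last kind has norm at most $a_{v'}/t\le2\Gamma T'$. Now (\ref{poly}) gives
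\[
T<a_v\le\Gamma(\delta_v+12\Gamma T')=\Gamma\delta_v+T/2.
\]
So the last term in (\ref{loc}) exceeds $r$, which proves the claim. Inequality (\ref{loc}) involves only the marked set of $v$, and therefore holds with $\preceq$.

\textbf{4$^0$. Summation over the graph.} Let
\[
F=F(T)=\sum_vf_v,\qquad F'=F(T'),\qquad\delta=\sum_v\delta_v,\qquad\cE=\sum_{\text{edges }vv'}(f_v-f_{v'})^2.
\]
We have $f_vf'_{v'}c_{v,e}\le f_vf_{v'}c_{v,e}+4b(f'_{v'}-f_{v'})$ and $\sum_{\text{edges}}f_vf_{v'}=3F-\cE/2$. Summing (\ref{loc}) and using (\ref{cons}) and (R1), we get
\begin{equation}\label{sum}
(r-6)F-2\sum_vf_vs_v\preceq12bF-2b\cE+24b(F'-F)+2r\Gamma\delta/T.
\end{equation}
Next, $s_v(f_v-f_{v'})\le bf_v(1-f_{v'})$. By (R1) and (R3), and then by (R2) applied to (\ref{gap}),
\[
N\sum_vf_vs_v=F\sum_vs_v+\sum_{v,v'}s_v(f_v-f_{v'})\preceq sF+b\Big(N\sum_vf_v^2-F^2\Big)\preceq sF+bN\cE.
\]
Multiply this by $2/N$ and add it to (\ref{sum}). The terms with $\cE$ cancel. Since $r-6-12b-2s/N\ge1$, we obtain $F\preceq24b(F'-F)+2r\Gamma\delta/T$. As $r\le24b+1$, it follows that
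\begin{equation}\label{rec}
F(T)\preceq\vartheta F(T')+2\Gamma\delta/T,\qquad\vartheta=\frac{24b}{24b+1}.
\end{equation}

\textbf{5$^0$. Choice of the constants.} Choose $j\ge1$ with $\vartheta^j\le\gamma/4$. Apply (\ref{rec}) at the thresholds $T_i=(24\Gamma^2)^{-i}/48$, $0\le i<j$. Since $F(T_j)\preceq N$ and $bN\le2n$,
\[
\Card\{i\in P_+:|\bx_i|>1/48\}\preceq bF(T_0)\preceq\gamma n/2+\Lambda_0\delta,\qquad\Lambda_0=2bj\Gamma/T_j.
\]
Each row of $R$ is supported in a patch, so (\ref{res}), (R1) and (R3) give
\[
\delta\preceq V+\|B\bx\|_1+2^{-k}\Gamma^2n.
\]
The constant $\Lambda_0$ does not depend on $k$. It remains to choose $k$ with $2^{-k}\Gamma^2\Lambda_0\le\gamma/2$. \qed

\subsection{Lemmas \ref{lem:walk} and \ref{lem:net} imply Proposition \ref{prop:main}}

Choose $a_0\ge1$ with $C_0a_0^22^{-a_0}\le\e/4$, and put $M_0=2^{a_0}/16$ and $C=\max\{5,\,2C_0/\ln^22\}$. We obtain $A$ by stacking three matrices.
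\begin{itemize}
\item $B_1$ is given by Lemma \ref{lem:walk} with $Q=\{1,\dots,n\}$ and $a=a_0$. It has at most $\e n/4$ rows.
\item $B_2$ is given by Lemma \ref{lem:net} with $b=\lceil36/\e\rceil$ and $\gamma=1/(24M_0)$. For large $n$ it has at most $2s+\e n/2$ rows.
\item If $q\le Cs\ln^2(2+q/s)+\e n/4$, then $B_3$ consists of the $q$ rows of the identity matrix indexed by $P_n$. Otherwise $q>2s$ and $q>\e n/4$, and $B_3$ is given by Lemma \ref{lem:walk} with $Q=P_n$ and $a=\min\{a_0,\lfloor\log_2(q/s)\rfloor\}$. It then has at most $\e n/4$ rows if $a=a_0$, and at most $2C_0s\log_2^2(q/s)$ rows if $a<a_0$.
\end{itemize}
This proves (a). All parameters are bounded in terms of $\e$, so (b) holds for large $K$, and $\|A\|_{1\to1}$ is bounded in terms of $\e$.

Let $\|A'-A\|_{1\to1}\le1/K<1/2$. In a row of $A'$ which comes from a marking row, the magnitudes exceed $1/2$ on the marked set and are below $1/2$ outside it. For large $n$, all marked sets have at most $\ell$ elements. Hence each of them lies in a patch of $A'$, and both lemmas apply to the cone $\cK$ of $A'$.

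For $i\in P_+$ we use
\[
|\bx_i|\le[|\bx_i|-M_0]_++\tfrac1{48}+M_0\one[|\bx_i|>\tfrac1{48}].
\]
As $\frac1{16}+\frac1{48}+\frac1{24}=\frac18$, the lemmas give
\[
\sum_{i\in P_+}|\bx_i|\preceq\frac n8+\|B_1\bx\|_1+M_0\Lambda_0(V+\|B_2\bx\|_1).
\]
We also have
\[
\sum_{i\in P_n}u_i|\bx_i|\preceq\frac n8+\|B_3\bx\|_1.
\]
For the first choice of $B_3$ this is evident. For the second, it follows from Lemma \ref{lem:walk} and (R3), because $u_i|\bx_i|\le[|\bx_i|-M]_++Mu_i$ and $Ms=2^ans/(16q)\le n/16$.

Put $X=\sum_{i\in P_+}|x_i|+\sum_{i\in P_n}u_i|x_i|$ and $\Lambda=\max\{1,M_0\Lambda_0\}$. The two relations and (R3) yield
\[
X\preceq n/4+2n/\ell+\Lambda(V+\|A\bx\|_1).
\]
The entries of $\zeta=\sign(A\bx)$ are patch functions. Applying (R1) to each matrix entry separately, and then (R3), we get
\[
\|A\bx\|_1=\zeta^TA'x+\zeta^TA(\bx-x)+\zeta^T(A-A')x\preceq\zeta^TA'x+\frac{2n}\ell\|A\|_{1\to1}+\frac nK.
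\]
Take $K\ge24\Lambda$, and take $n$ so large that $\ell\ge48(1+\Lambda\|A\|_{1\to1})$. Then
\[
X\preceq n/3+\Lambda V+\Lambda\zeta^TA'x.
\]
Finally, let $\xi=1/2$ and $\theta=K$. Comparing the terms index by index gives the first relation in
\[
c^Tx-\xi\Psi(x)\preceq\tfrac32X-\tfrac12\|x\|_1-\tfrac K2V\preceq\tfrac32\Lambda\,\zeta^TA'x.
\]
This is (\ref{PSG}) for $A'$, with $\pi=\frac32\Lambda\zeta$ and the other multipliers equal to zero. Since $|\pi_k|_{\cF}\le K$, (c) is proved. \qed

\section{Proof of Proposition \ref{prop:low}}\label{app:low}

\textbf{(i)} There is a nonzero $x\in\Ker A$ with $\sum_ix_i=0$ and at most $m+2$ nonzero entries. After scaling, we may assume that at most $(m+2)/2$ entries are positive and that they add up to $1$. Let $J$ index the $s$ largest positive entries, or all of them if there are fewer. Their sum $y$ is at least $\min\{1,2s/(m+2)\}$. By (\ref{SG}), $y\le\xi(1+\theta(1-y))$. Thus $y\le(\xi+\xi\theta)/(1+\xi\theta)<1$, and (i) follows.

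\textbf{(ii)} Let $k=\min\{s,\lfloor q/3\rfloor\}$. Choose $Q\subset P_n$ with $3k$ elements and $T\subset P_+$ with $2(s-k)+1$ elements. Let $E$ be the space of $x\in\Ker A$ which are supported on $Q\cup T$ and satisfy $\sum_{i\in T}x_i=0$. Then $\dim E\ge2s+k-m$, so it suffices to prove that $\dim E\le1$.

Let $0\ne x\in E$. One of $\pm x$ has at most $s-k$ positive entries in $T$. Apply (\ref{ker}) to this vector, with $J$ made of these positions and any $k$-element set $J_0\subset Q$. The contributions of $T$ cancel, and
\begin{equation}\label{third}
\sum_{i\in J_0}|x_i|<\sum_{i\in Q\setminus J_0}|x_i|.
\end{equation}
For $k=0$ this is impossible. For $k\ge1$ it cannot hold on a whole plane. This is a bound of McMullen and Shephard \cite{MS}, and we include a proof.

Suppose that $x',x''\in E$ are linearly independent, and let $x=x'\cos\phi+x''\sin\phi$. Number $Q$ so that $|x_i|=r_i|\sin(\phi_i-\phi)|$ with $r_i\ge0$ and $0\le\phi_1\le\dots\le\phi_{3k}<\pi$. Let $g_1,g_2,g_3$ be the sums of $r_i\sin(\phi_i-\phi)$ over the first, middle and last third of $Q$, and let $g=g_1-g_2+g_3$. Use (\ref{third}) with the middle third at $\phi=0$, the last third at $\phi=\phi_k$, and the first third at $\phi=\phi_{2k}$. This gives $g(0)>0$, $g(\phi_k)<0$ and $g(\phi_{2k})>0$. But a linear combination of $\sin\phi$ and $\cos\phi$ cannot change sign twice on $[0,\pi)$. \qed

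\section{Proof of Proposition \ref{prop:welch}}\label{app:welch}

We may assume that $s\ge2$. Let $Y,v$ satisfy (\ref{VSG}), and put $Z=\Diag(\kappa)Y^TA$. Fix a column $j$. Let $S^\pm_k$ be the sum of the $k$ largest of the numbers $[\pm Z_{ij}]_+$, $i\ne j$, where the lists are padded with zeros if necessary. Since $\xi\psi_j(-1)=\xi$ and $\xi\psi_j(1)=\kappa_j-1$, the two inequalities (\ref{VSG}) give
\[
S^+_s\le\xi-(A^Tv)_j,\qquad\kappa_j-Z_{jj}+S^-_{s-1}\le\kappa_j-1+(A^Tv)_j.
\]
Hence $Z_{jj}>S_s^++S^-_{s-1}$. If $\alpha_j^\pm$ denotes the $s$-th largest member of the corresponding list, this reads
\[
Z_{jj}>s\alpha^+_j+(s-1)\alpha^-_j+\sum_{i\ne j}\big([Z_{ij}-\alpha_j^+]_++[-Z_{ij}-\alpha_j^-]_+\big).
\]
Put $Z'_{ij}=Z_{ij}-(\alpha^+_j-\alpha_j^-)/2$ and $\mu_j=(\alpha_j^++\alpha_j^-)/2$. The matrix $Z'$ has rank at most $m+1$, and
\[
Z'_{jj}>(2s-1)\mu_j+\sum_{i\ne j}\big[|Z'_{ij}|-\mu_j\big]_+.
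\]

Truncating the off-diagonal entries of each column $j$ at $\pm\mu_j$, we can write $Z'=H+G\Diag(\mu)$, where $|G_{ij}|\le1$ and
\[
H_{jj}-\sum_{i\ne j}|H_{ij}|>(2s-1)\mu_j.
\]
So $H$ is invertible, and $\|Hx\|_1\ge(2s-1)\|\Diag(\mu)x\|_1$ for all $x$. Therefore all entries of $Z'H^{-1}-I=G\Diag(\mu)H^{-1}$ have magnitude at most $1/(2s-1)$.

Divide each column of $Z'H^{-1}$ by its diagonal entry. The resulting matrix $X$ has rank at most $m+1$, unit diagonal, and off-diagonal magnitudes at most $1/(2s-2)$. The trace argument behind the Welch bound \cite{Wel} now gives
\[
n^2=(\mathop{\rm Tr}X)^2\le(m+1)\sum_{i,j}X_{ij}^2\le(m+1)\Big(n+\frac{n(n-1)}{(2s-2)^2}\Big).
\]
Thus $(2s-2)^2\le(m+1)(n-1)/(n-m-1)$. \qed

\end{document}
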